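\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\co}{\operatorname{co}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Search}{\operatorname{Search}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Best Attainable Accuracy for Monotone Inclusions\\ with Nonsummable Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how closely the solution set of a monotone inclusion $0\in Ax$ in a Hilbert space can be approached when every evaluation of the resolvent $J_{\gamma A}$ carries an error of norm up to $\delta$. If $A^{-1}$ is R-continuous at the origin with radius larger than $\delta/\gamma$ and with any modulus $\rho$ continuous at $\delta/\gamma$, then the best dimension-free asymptotic accuracy is exactly $\delta+\rho(\delta/\gamma)$. It is attained by one deterministic algorithm that knows neither $\delta$ nor $\rho$, and it cannot be improved even for convex minimization. The proof combines Tikhonov--Galerkin approximations, Sperner's lemma, and a dimension-free Helly theorem. We also show that the corresponding finite-step estimate for the residual is false in infinite dimensions.
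\end{abstract}

\section{Introduction and Motivations}

Let $A:\cH\rightrightarrows\cH$ be a maximally monotone operator on a real Hilbert space. We consider the {\it monotone inclusion}
\begin{equation}\label{main}
0\in Ax
\end{equation}
and assume throughout that its solution set $S:=\zer A$ is nonempty. Proximal methods have access to $A$ through its resolvent $J_{\gamma A}:=(I+\gamma A)^{-1}$, $\gamma>0$, which is seldom available exactly. In this paper, a {\it call} at a point $x$ returns a vector
\begin{equation}\label{call}
J_{\gamma A}x+y\quad\mbox{with}\quad\|y\|\le\delta .
\end{equation}
The errors are otherwise arbitrary and may depend on all previous calls.

Rockafellar's convergence theory \cite{Roc} requires summable errors, while errors that are merely bounded were treated by Zaslavski \cite{Zas}. The closest work to ours is that of Le, Mordukhovich, and Th\'era \cite{LMT}, who studied the regularized {\it Inexact Proximal Point Algorithm} ({\bf IPPA})
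\[
x_{k+1}=J_{\gamma(A+\epsilon I)}x_k+y_{k+1},\qquad\|y_{k+1}\|\le\delta .
\]
Their main theorem states that if $A^{-1}$ is {\it R-continuous} at $0$ with modulus $\rho$, then
\begin{equation}\label{old}
\limsup_{k\to\infty}d(x_k,S)\le\delta+\frac{\delta}{\gamma\epsilon}+\rho(\epsilon a),\qquad a:=d(0,S).
\end{equation}
For $\rho(t)=Lt^\theta$ with $0<\theta\le1$ and $a>0$, the right-hand side has order $\delta^{\theta/2}$ under their choice $\epsilon=\sqrt\delta$, and order $\delta^{\theta/(1+\theta)}$ under the best choice of $\epsilon$. The sequel \cite{LMT2} extends the approach to monotone pairs of operators, with an estimate of the form $\delta+\rho(O(\sqrt\delta))$. These results leave open how much of this loss is caused by the errors and how much by the method.

Our {\it first goal} is to replace \eqref{old} by
\begin{equation}\label{new}
\limsup_{k\to\infty}d(x_k,S)\le\delta+\rho_+(\delta/\gamma),
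\end{equation}
where $\rho_+$ and $\rho_-$ denote the right and left limits of $\rho$. We do so for an arbitrary modulus by means of an {\it Inexact Subspace Search Algorithm} ({\bf ISSA}), which has no parameters to tune. A change of method is unavoidable, since {\bf IPPA} can miss even the order of \eqref{new} however $\epsilon$ is chosen; see Remark~\ref{rm2}(iii).

Our {\it second goal} is to prove that no method can guarantee less than $\delta+\rho_-(\delta/\gamma)$ independently of the dimension. Thus \eqref{new} is the exact answer, constants included, whenever $\rho$ is continuous at $\delta/\gamma$.

Let us explain where the difficulty lies. If the answers \eqref{call} were known at all points, a zero of any operator compatible with them would have {\it residual} $\|x-J_{\gamma A}x\|\le2\delta$, which gives the accuracy $2\delta+\rho(2\delta/\gamma)$. This is the familiar factor two of interpolatory algorithms \cite{TWW}, and inside a general modulus it can cost an arbitrarily large factor. For linear estimation problems in Hilbert spaces, the exact optimal error was found by Melkman and Micchelli \cite{MM}. In our nonlinear setting, it is natural to look for a point whose residual is guaranteed to be close to $\delta$ or smaller. Proposition~\ref{res} shows that such a point need not exist. We therefore approach the {\it convex hull} of the points with small residual, without identifying any one of them.

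{\bf ISSA} is an exhaustive procedure that serves to determine the attainable accuracy, and we do not propose it for numerical use. A restarted version reaches the optimum up to a relative tolerance $\eta$ with $O(1/\delta)$ calls, and with $O(\log(1/\delta))$ calls in the globally R-Lipschitz case, but our constants are doubly exponential in a power of $1/\eta$.

Section~\ref{s2} collects the tools we need. Section~\ref{s3} describes {\bf ISSA} and proves \eqref{new}, and Section~\ref{s4} contains the lower bounds. Section~\ref{s5} deals with the number of calls and with composite inclusions. Some open questions are listed in Section~\ref{s6}.

\section{Preliminaries from Nonlinear and Convex Analysis}\label{s2}

We write $\ball$ for the closed unit ball of $\cH$, $\co$ for the convex hull, and $P_C$ and $N_C$ for the projection onto and the normal cone to a closed convex set $C$. A mapping $F:\cH\to\cH$ is {\it firmly nonexpansive} if
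\[
\|Fx-Fx'\|^2\le\ip{Fx-Fx'}{x-x'}\quad\mbox{for all }x,x'\in\cH .
\]
In this case $I-F$ is firmly nonexpansive as well. By Minty's theorem, such mappings are precisely the resolvents of maximally monotone operators. The set $S$ is closed and convex, and it is the zero set of $I-J_{\gamma A}$. These facts can be found in \cite{BC}.

\begin{definition}[see \cite{Le,LMT}]
A {\sc modulus} is a nondecreasing function $\rho:\R_+\to\R_+$ with $\rho(0)=\rho_+(0)=0$. The mapping $A^{-1}$ is {\sc R-continuous} at $0$ with modulus $\rho$ and {\sc radius} $\sigma\in(0,\infty]$ if
\[
d(p,S)\le\rho(\|u\|)\quad\mbox{whenever }u\in Ap\mbox{ and }\|u\|<\sigma .
\]
We add the word {\sc globally} if $\sigma=\infty$, and we say {\sc R-Lipschitz} if $\rho$ is linear.
\end{definition}

For $t\ge0$, consider the convex set
\[
K_t:=\co\big\{x\in\cH\;\big|\;\|x-J_{\gamma A}x\|\le t\big\}.
\]
Since $(x-J_{\gamma A}x)/\gamma\in A(J_{\gamma A}x)$ and $d(\cdot,S)$ is convex, R-continuity yields
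\begin{equation}\label{hull}
d(x,S)\le t+\rho(t/\gamma)\quad\mbox{for all }x\in K_t\mbox{ and }t<\gamma\sigma .
\end{equation}

We use Sperner's lemma for the standard triangulation of the simplex; see, e.g., \cite{Kuhn}. Two vertices of one cell of this triangulation differ by at most one grid step in each coordinate, so the lemma takes the following form.

\begin{theorem}[Sperner]\label{sperner}
Let $m,\ell$ be positive integers, and let $\mathcal V$ be the set of vectors $\alpha\in\R^m_+$ with $\sum_i\alpha_i=1$ and $\ell\alpha\in\mathbb Z^m$. Suppose that each $\alpha\in\mathcal V$ carries a label $i\in\{1,\ldots,m\}$ with $\alpha_i>0$. Then there are $\alpha^1,\ldots,\alpha^m\in\mathcal V$ such that $\alpha^i$ has label $i$ and $\|\alpha^i-\alpha^1\|_1\le m/\ell$ for all $i$.
\end{theorem}

The next result is the no-dimension Helly theorem of Adiprasito, B\'ar\'any, Mustafa, and Terpai \cite{ABMT}. We include a short proof valid in Hilbert spaces.

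\begin{theorem}[\cite{ABMT}]\label{helly}
Let $r>0$, and let $\mathcal C$ be a family of closed convex subsets of $\cH$ such that any $m$ of its members, not necessarily distinct, have a common point in $r\ball$. Then some $p\in\cH$ satisfies $d(p,C)\le r/\sqrt m$ for all $C\in\mathcal C$.
\end{theorem}

\begin{proof}
Suppose the contrary and put $p_0:=0$. For $j=0,\ldots,m-1$, choose $C_{j+1}\in\mathcal C$ with $d(p_j,C_{j+1})>r/\sqrt m$, and let $p_{j+1}$ be the point of least norm in $C_1\cap\cdots\cap C_{j+1}$. The projection inequality for $p_j$ gives
\[
\|p_{j+1}\|^2\ge\|p_j\|^2+\|p_{j+1}-p_j\|^2>\|p_j\|^2+r^2/m .
\]
Hence $\|p_m\|>r$, which contradicts the assumption.
\end{proof}

\section{Convergence of \textbf{ISSA}}\label{s3}

Let $\cF$ be the class of all firmly nonexpansive mappings $F:\cH\to\cH$ that have a zero in $\ball$. For an integer $n\ge1$, put
\begin{equation}\label{const}
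h:=1/n,\qquad m:=n^4,\qquad M:=(1+64n^{10})^{4n^4},\qquad D:=M(2n^8+1)^m .
\end{equation}
Given $x_0\in\cH$ and $R>0$, the procedure $\Search(x_0,R,n)$ consists of two steps.

\medskip\noindent
{\bf Step 1 (exploration).} Build a tree of depth $D$ whose nodes carry finite-dimensional subspaces of $\cH$. The root has depth $0$ and carries $\{0\}$. At each node of depth less than $D$, with subspace $W$, choose a finite set $X\subset W\cap n\ball$ such that every point of $W\cap n\ball$ is within distance $h$ of $X$. For each $\xi\in X$, make one call at $x=x_0+R\xi$, denote the answer by $\widetilde x$, and put
\[
w:=\frac{x-\widetilde x}{\|x-\widetilde x\|}\qquad(w:=0\mbox{ if }\widetilde x=x).
\]
Record the pair $(\xi,w)$ and create a child carrying the subspace $W+\R w$.

\medskip\noindent
{\bf Step 2 (selection).} For $F\in\cF$, define
\[
G(F):=\big\{\xi\;\big|\;\mbox{some recorded pair }(\xi,w)\mbox{ satisfies }\ip{F\xi}{w}\le3h\big\}.
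\]
Return $x_0+R\bar\xi$, where $\bar\xi$ is the point of least norm such that
\begin{equation}\label{select}
d\big(\bar\xi,\co G(F)\big)\le3h\quad\mbox{for all }F\in\cF .
\end{equation}

The iterates of {\bf ISSA} are now defined by
\[
x_k:=\Search(x_0,k,k^2),\qquad k=1,2,\ldots
\]

By the usual volume argument, we can and do choose the sets $X$ with at most $(1+2n^2)^{\dim W}$ points. Step~1 then makes at most
\[
Q(n):=D(1+2n^2)^{D^2}
\]
calls, whatever the dimension of $\cH$. Step~2 makes no calls, and it involves only finitely many distinct sets $G(F)$. These sets can be listed from the records. Indeed, by the Kirszbraun--Valentine theorem \cite{BC}, values prescribed at the recorded points and at a zero extend to a firmly nonexpansive mapping exactly when they satisfy the defining inequality pairwise. So each candidate set is tested by a finite system of polynomial inequalities in finitely many real variables.

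The main task is to show that \eqref{select} has a solution. If $F\in\cF$ vanishes at $x^*\in\ball$, then $\ip{Fx}{x}\ge\|Fx\|^2+\ip{Fx}{x^*}\ge-1/4$. Consequently, every $F\in\co\cF$ has the following properties:
\begin{equation}\label{prop}
F\mbox{ and }I-F\mbox{ are nonexpansive},\qquad\|F0\|\le1,\qquad\ip{Fx}{x}\ge-1\ \mbox{ for all }x .
\end{equation}
For such $F$ and a finite-dimensional subspace $W$, let $z(F,W)$ be the unique fixed point of the contraction $qP_W(I-F)$, where $q:=1/(1+h^2)$. Equivalently, $z=z(F,W)$ solves the {\it Tikhonov--Galerkin equation}
\begin{equation}\label{gal}
z\in W,\qquad P_WFz+h^2z=0 .
\end{equation}

Part (c) of the next lemma is a crude relative of the quasi-orthogonality of Galerkin solutions; see \cite{Fei,Gan} for linear problems and \cite{FN} for nonlinear ones. We prove directly the version that we need.

\begin{lemma}\label{lem-gal}
Let $F,F'\in\co\cF$, $z:=z(F,W)$, and $z':=z(F',W)$. Then:

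{\bf(a)} $\|z\|\le n$ and $\|P_WFz\|\le h$.

{\bf(b)} $\|z-z'\|\le n^2\|Fz'-F'z'\|$.

{\bf(c)} If $W_0\subset\cdots\subset W_s$ are finite-dimensional subspaces and $z_t:=z(F,W_t)$, then the inequality $\|z_{t+1}-z_t\|>h$ holds for fewer than $M$ indices $t$.
\end{lemma}

\begin{proof}
By \eqref{prop} and \eqref{gal}, we have $h^2\|z\|^2=-\ip{Fz}{z}\le1$, which gives (a). Assertion (b) follows from $\|z-z'\|\le q\|z-z'\|+q\|Fz'-F'z'\|$ and $q/(1-q)=n^2$.

To prove (c), put $T:=I-F$, $P_t:=P_{W_t}$, $\beta:=h^3/8$, and $b:=1+64n^{10}$. We claim that for each $j\ge0$ there are a partition of $\{0,\ldots,s\}$ into at most $b^j$ intervals and vectors $\zeta^j_t$, constant in $t$ on each interval, such that
\begin{equation}\label{ind}
\|\zeta_t^j\|\le n^2,\qquad\|z_t-\zeta_t^j\|\le nq^j+\frac{\beta}{1-q}.
\end{equation}
For $j=0$, take $\zeta^0_t:=0$. Suppose that the claim holds for $j$, and consider one interval, on which $\zeta^j_t=\zeta$. The vector $g:=qT\zeta$ satisfies $\|g\|\le q(n^2+1)=n^2$. Let $t_0$ be the first index of the interval, and let $t_{i+1}$ be its first index $t>t_i$ with $\|P_tg-P_{t_i}g\|>\beta$, as long as one exists. Since the subspaces are nested, the increments $(P_{t_{i+1}}-P_{t_i})g$ are projections of $g$ onto mutually orthogonal subspaces. There are therefore at most $n^4/\beta^2=b-1$ of them, and the indices $t_i$ cut the interval into at most $b$ pieces. On the piece starting at $t_i$, put $\zeta_t^{j+1}:=P_{t_i}g$. Then $\|\zeta_t^{j+1}\|\le n^2$ and
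\[
\|z_t-\zeta_t^{j+1}\|\le\|qP_tTz_t-qP_tT\zeta\|+\beta\le q\|z_t-\zeta\|+\beta ,
\]
which proves the claim for $j+1$.

Now take $j=4n^4$. We have $q^{-j}\ge jh^2=4n^2$ and $\beta/(1-q)=(n^2+1)/(8n^3)\le h/4$, so \eqref{ind} gives $\|z_t-\zeta_t^j\|\le h/2$. Hence $\|z_{t+1}-z_t\|\le h$ unless $t$ and $t+1$ lie in different intervals. There are at most $b^j=M$ intervals, and (c) follows.
\end{proof}

The following lemma is the heart of the argument. It holds for completely arbitrary answers to the calls.

\begin{lemma}\label{lem-int}
For any $F_1,\ldots,F_m\in\cF$, the sets $G(F_i)$ are nonempty, and there is $z\in n\ball$ with $d(z,G(F_i))\le2h$ for all $i=1,\ldots,m$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the grid of Theorem~\ref{sperner} with $\ell:=2n^8$. It has at most $(2n^8+1)^m=D/M$ points. For $\alpha\in\mathcal V$, put $F_\alpha:=\sum_i\alpha_iF_i\in\co\cF$.

Consider a node of depth less than $D$ with subspace $W$. By Lemma~\ref{lem-gal}(a), the point $z_\alpha:=z(F_\alpha,W)$ lies in $W\cap n\ball$. We can thus fix a pair $(\xi_\alpha,w_\alpha)$ recorded at this node with $\|\xi_\alpha-z_\alpha\|\le h$. Put $z'_\alpha:=z(F_\alpha,W+\R w_\alpha)$, and call the node {\it stable} if
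\[
\|z'_\alpha-z_\alpha\|\le h\quad\mbox{for all }\alpha\in\mathcal V .
\]
A stable node exists. Otherwise, starting at the root, we could repeatedly choose an $\alpha$ violating this inequality and move to the child created by $(\xi_\alpha,w_\alpha)$. This would produce a chain $W_0\subset\cdots\subset W_D$ along which some $\alpha$ is chosen at least $M$ times, contradicting Lemma~\ref{lem-gal}(c) for $F_\alpha$.

Fix a stable node. Since $w_\alpha\in W+\R w_\alpha$ and $\|w_\alpha\|\le1$, Lemma~\ref{lem-gal}(a) gives $\ip{F_\alpha z'_\alpha}{w_\alpha}\le h$. As $F_\alpha$ is nonexpansive, we get
\[
\sum_{i=1}^m\alpha_i\ip{F_i\xi_\alpha}{w_\alpha}
=\ip{F_\alpha\xi_\alpha}{w_\alpha}\le h+\|\xi_\alpha-z'_\alpha\|\le3h .
\]
Hence there is an index $i$ with $\alpha_i>0$ and $\xi_\alpha\in G(F_i)$, which we take as the label of $\alpha$. Theorem~\ref{sperner} provides $\alpha^1,\ldots,\alpha^m\in\mathcal V$ with
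\[
\xi_{\alpha^i}\in G(F_i),\qquad\|\alpha^i-\alpha^1\|_1\le m/\ell=h^4/2 .
\]
Put $z:=z_{\alpha^1}\in n\ball$. By \eqref{prop}, we have $\|F_jz\|\le n+1\le2n$ for all $j$. Lemma~\ref{lem-gal}(b) now yields
\[
\|z_{\alpha^i}-z\|\le n^2\|F_{\alpha^i}z-F_{\alpha^1}z\|\le n^2\cdot2n\cdot h^4/2=h ,
\]
and therefore $\|\xi_{\alpha^i}-z\|\le2h$ for every $i$.
\end{proof}

\begin{lemma}\label{lem-search}
The point $\bar x:=\Search(x_0,R,n)$ is always well defined. If $d(x_0,S)\le R$ and the calls satisfy \eqref{call}, then
\[
d\big(\bar x,K_{\delta+3R/n}\big)\le3R/n .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-int}, any $m$ of the closed convex sets $\co G(F)+2h\ball$, $F\in\cF$, have a common point in $n\ball$. Since $n/\sqrt m=h$, Theorem~\ref{helly} shows that \eqref{select} has a solution. The solutions form a closed convex set, so $\bar\xi$ is well defined.

Suppose that $d(x_0,S)\le R$. Then the mapping
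\[
F\xi:=R^{-1}(I-J_{\gamma A})(x_0+R\xi)
\]
belongs to $\cF$. Take a recorded pair $(\xi,w)$ with $\ip{F\xi}{w}\le3h$, and let $y$ be the error of the corresponding call. Put $x:=x_0+R\xi$ and $u:=x-J_{\gamma A}x$. The vector $u-y=x-\widetilde x$ lies on the ray $\R_+w$. The projection of $u$ onto this ray is $cw$, where $c:=\max\{\ip uw,0\}\le3R/n$. Thus $\|u-cw\|\le\|y\|$, and so
\begin{equation}\label{good}
\|x-J_{\gamma A}x\|\le\|y\|+3R/n .
\end{equation}
It follows that $x_0+R\co G(F)\subset K_{\delta+3R/n}$, and it remains to apply \eqref{select} to this $F$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let $A:\cH\rightrightarrows\cH$ be maximally monotone with $S=\zer A\ne\varnothing$, and let $(x_k)$ be generated by {\bf ISSA} from any $x_0\in\cH$ with calls satisfying \eqref{call}. Then
\begin{equation}\label{est1}
d\big(x_k,K_{\delta+3/k}\big)\le3/k\quad\mbox{for all }k\ge\max\{1,d(x_0,S)\}.
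\end{equation}
If, in addition, $A^{-1}$ is R-continuous at $0$ with modulus $\rho$ and radius $\sigma>\delta/\gamma$, then
\begin{equation}\label{est2}
d(x_k,S)\le\delta+\frac6k+\rho\Big(\frac{\delta+3/k}{\gamma}\Big)
\end{equation}
for all such $k$ with $\delta+3/k<\gamma\sigma$. In particular,
\[
\limsup_{k\to\infty}d(x_k,S)\le\delta+\rho_+(\delta/\gamma).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem-search} with $R=k$ and $n=k^2$ gives \eqref{est1}. Combining it with \eqref{hull} for $t=\delta+3/k$ gives \eqref{est2}, and the last assertion follows by letting $k\to\infty$.
\end{proof}

\begin{remark}\label{rm1}
{\bf(i)} Estimate \eqref{new} is strictly better than \eqref{old} whenever the latter is informative. The constant sequence $0$ has accuracy $a$, so suppose that the right-hand side of \eqref{old} is at most $a$. Then $\epsilon a>\delta/\gamma$, hence $\rho(\epsilon a)\ge\rho_+(\delta/\gamma)$, and the bound \eqref{new} is smaller by at least $\delta/(\gamma\epsilon)$.

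{\bf(ii)} The iterate $x_k$ depends only on the calls of the $k$th search. Hence $\delta$ can be replaced in \eqref{new} by the upper limit of the norms of the errors. In particular, $d(x_k,S)\to0$ if the errors tend to zero, however slowly.

{\bf(iii)} Relative errors can be added without changing the algorithm. If a call at $x$ has an error with $\|y\|\le\delta+\kappa\|x-J_{\gamma A}x\|$, where $0\le\kappa<1$, then \eqref{good} shows that \eqref{new} holds with $\delta/(1-\kappa)$ in place of $\delta$, provided that this number is less than $\gamma\sigma$.
\end{remark}

\section{Optimality of \textbf{ISSA}}\label{s4}

We construct finitely many convex minimization problems that cannot be distinguished by any number of calls.

\begin{theorem}\label{thm-low}
Let $\rho$ be a modulus, and let $\gamma,\delta,\eta>0$. There is an integer $\nu$ such that, whenever $\dim\cH\ge\nu$, one can find a mapping $P:\cH\to\cH$ and proper lower semicontinuous convex functions $f_1,\ldots,f_\nu$ for which $A_i:=\partial f_i$ and $S_i:=\zer A_i$ satisfy the following:

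{\bf(a)} $S_i\neq\varnothing$, and $A_i^{-1}$ is globally R-continuous at $0$ with modulus $\rho$.

{\bf(b)} $\|Px-J_{\gamma'A_i}x\|\le\delta$ for all $x\in\cH$, all $\gamma'\in(0,\gamma]$, and all $i$.

{\bf(c)} $\displaystyle\frac1\nu\sum_{i=1}^\nu d(x,S_i)\ge\delta+\rho_-(\delta/\gamma)-\eta$ for all $x\in\cH$.
\end{theorem}

\begin{proof}
For $\kappa>1$, put
\[
c:=\frac\delta\kappa,\qquad b:=c+\frac1\kappa\,\rho\Big(\frac{c}{\kappa\gamma}\Big).
\]
Fix $\kappa$ so close to $1$ that $b\ge\delta+\rho_-(\delta/\gamma)-\eta/2$. Next choose $R>b$ with $R^2/(R^2-b^2)\le\kappa^2$, and then $\nu$ with $R/\sqrt\nu\le\eta/2$. The function $\phi(t):=\sqrt{R^2-t^2}$ satisfies $1+\phi'(t)^2\le\kappa^2$ on $[0,b]$, and hence
\begin{equation}\label{arc}
(t-s)^2+\big(\phi(s)-\phi(t)\big)^2\le\kappa^2(t-s)^2\quad\mbox{for }0\le s\le t\le b .
\end{equation}
Take orthonormal vectors $e_1,\ldots,e_\nu$ and define
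\[
C:=\Big\{\sum_{j=1}^\nu t_je_j\;\Big|\;t_j\ge0,\ \sum_{j=1}^\nu t_j^2\le R^2\Big\},\qquad P:=P_C,\qquad
f_i(x):=\iota_C(x)+g(\ip{x}{e_i}).
\]
Here $\iota_C$ is the indicator function of $C$, while $g(t):=(c/\gamma)\max\{b-t,0\}$ for $t\ge c$ and $g(t):=\infty$ for $t<c$. Thus $S_i=\{x\in C\;|\;\ip x{e_i}\ge b\}\ne\varnothing$. For fixed $i$, we write $x^\perp:=x-\ip x{e_i}e_i$.

To verify (a), let $u\in\partial f_i(p)$ with $p\notin S_i$. Then $s:=\ip p{e_i}\in[c,b)$ and $\|p^\perp\|\le\phi(s)$. The point $p':=be_i+(\phi(b)/\phi(s))p^\perp$ belongs to $S_i$, and \eqref{arc} gives $\|p-p'\|\le\kappa(b-s)$. By the subgradient inequality,
\[
(c/\gamma)(b-s)=f_i(p)-f_i(p')\le\kappa(b-s)\|u\| .
\]
Hence $\|u\|\ge c/(\kappa\gamma)$, and so $d(p,S_i)\le\kappa(b-c)=\rho(c/(\kappa\gamma))\le\rho(\|u\|)$.

To verify (b), let $p:=J_{\gamma'A_i}x$ and $v:=P_Cx$. The second summand of $f_i$ is continuous at $Re_i\in C$, so the subdifferential sum rule gives
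\[
x-p\in N_C(p)+\gamma'\partial g(\ip p{e_i})\,e_i .
\]
Thus $p=P_C(x+\mu e_i)$ for some $\mu\ge0$, where $\mu\le c$ unless $\ip p{e_i}=c$. If $\mu\le c$, then $\|p-v\|\le c\le\delta$. Suppose that $\mu>c$, so that $\ip p{e_i}=c$. The monotonicity of $P_C$ yields $s:=\ip v{e_i}\in[0,c]$. Recall that $P_Cx=P_{R\ball}x^+$ with $x^+:=\sum_j\max\{\ip x{e_j},0\}e_j$. Replacing $x$ by $x+\mu e_i$ leaves $(x^+)^\perp$ unchanged and does not decrease $\|x^+\|$. Therefore $p^\perp=\lambda v^\perp$ for some $\lambda\in(0,1]$, with $\lambda=1$ unless $\|p\|=R$. If $\|p\|=R$, then $\|p^\perp\|=\phi(c)$, while $\|v^\perp\|\le\phi(s)$. In both cases $\|p^\perp-v^\perp\|\le\phi(s)-\phi(c)$, and \eqref{arc} gives
\[
\|p-v\|\le\kappa(c-s)\le\delta .
\]

Finally, let $v:=P_Cx$. Since $S_i\subset C$, we have $d(x,S_i)\ge d(v,S_i)\ge b-\ip v{e_i}$. The average of the last expression over $i$ is at least $b-R/\sqrt\nu$, which proves (c).
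\end{proof}

By a {\it method} we mean any deterministic rule that chooses its calls and its iterates on the basis of the previous answers. It may depend on $\gamma$, $\delta$, $\rho$, and $\sigma$.

\begin{corollary}\label{cor}
Let $\dim\cH=\infty$ and $0<\delta<\gamma\sigma$. Define
\[
E:=\inf_{\rm methods}\ \sup\ \limsup_{k\to\infty}d(x_k,\zer A),
\]
where the supremum is taken over all errors allowed by \eqref{call} and all maximally monotone $A$ such that $\zer A\ne\varnothing$ and $A^{-1}$ is R-continuous at $0$ with modulus $\rho$ and radius $\sigma$. Then
\[
\delta+\rho_-(\delta/\gamma)\le E\le\delta+\rho_+(\delta/\gamma).
\]
If $\rho$ is continuous at $\delta/\gamma$, then $E=\delta+\rho(\delta/\gamma)$, and the infimum is attained by {\bf ISSA}.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm-main}. For the lower bound, answer every call at $x$ by the point $Px$ of Theorem~\ref{thm-low}. By (b), this is admissible for each $A_i$, and the method produces the same sequence $(x_k)$ for all $i$. By (c), some index $i$ satisfies $d(x_k,S_i)\ge\delta+\rho_-(\delta/\gamma)-\eta$ for infinitely many $k$. Now let $\eta\downarrow0$.
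\end{proof}

The next result shows that the convex hull in \eqref{est1} cannot be dropped, for {\bf ISSA} or for any other method. Without it, we would have $\|x_k-J_{\gamma A}x_k\|\le\delta+6/k$ for every $A$ that is compatible with the answers and has a zero within distance $k$ of $x_0$.

\begin{proposition}\label{res}
Let $\dim\cH=\infty$. There is $\kappa>1$ such that for all $\gamma,\delta>0$ one can find a mapping $\widetilde J:\cH\to\cH$ with the following property. For every $\bar x\in\cH$, there is a maximally monotone operator $A$ with a unique zero, lying in $4\delta\ball$, such that
\[
\sup_{x\in\cH}\|\widetilde Jx-J_{\gamma A}x\|\le\delta\qquad\mbox{and}\qquad\|\bar x-J_{\gamma A}\bar x\|\ge\kappa\delta .
\]
\end{proposition}

\begin{proof}
By rescaling, it suffices to treat one value of $\delta$. Fix a unit vector $e$, put $\cH_0:=\{e\}^\perp$, and write $x':=P_{\cH_0}x$. By the theorem of Benyamini and Sternfeld \cite{BS}, the unit ball of an infinite-dimensional normed space admits a Lipschitz retraction onto the unit sphere. Extending such a retraction by the identity, we obtain a Lipschitz mapping $V:\cH_0\to\cH_0$ with $\|Vx'\|\ge1$ everywhere. The mapping $Yx:=Vx'-x'$ takes values in $\cH_0\cap2\ball$ and has some Lipschitz constant $\ell\ge1$. Put
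\[
\beta:=\frac1{2\ell},\qquad b:=\frac2\beta,\qquad\delta:=\frac{\sqrt{b^2+4}}2,\qquad
\kappa:=\frac{b+\beta}{\sqrt{b^2+4}}>1,\qquad\widetilde J:=\frac{I-Y}2 .
\]

Given $\bar x=\bar x'+se$, consider the unit vector
\[
w:=\beta\,\frac{V\bar x'}{\|V\bar x'\|}\pm\sqrt{1-\beta^2}\,e ,
\]
with the sign chosen so that $\ip{se}{w}\ge0$. Since $Y$ takes values in $\cH_0$, the mapping $Ux:=(b+\ip{Yx}{w})w$ has Lipschitz constant $\beta\ell=1/2$. Hence $(I-U)/2$ is firmly nonexpansive and equals $J_{\gamma A}$ for a maximally monotone $A$. The only zero of $A$ is the fixed point of the contraction $-U$, whose norm is at most $b+2\le4\delta$. For all $x$, we have
\[
2\|\widetilde Jx-J_{\gamma A}x\|=\big\|bw-\big(Yx-\ip{Yx}ww\big)\big\|\le\sqrt{b^2+4}=2\delta .
\]
On the other hand,
\[
2\|\bar x-J_{\gamma A}\bar x\|\ge\ip{\bar x+U\bar x}{w}=b+\ip{V\bar x'+se}{w}\ge b+\beta=2\kappa\delta .\qedhere
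\]
\end{proof}

\begin{remark}\label{rm2}
{\bf(i)} Theorem~\ref{thm-low} also applies to randomized methods, by taking expectations in (c), and to methods using any stepsizes $\gamma'\le\gamma$. The latter include {\bf IPPA}, since $J_{\gamma(A+\epsilon I)}x=J_{\gamma'A}(x/(1+\gamma\epsilon))$ with $\gamma'=\gamma/(1+\gamma\epsilon)$.

{\bf(ii)} The threshold $\delta<\gamma\sigma$ is sharp. If $\delta>\gamma\sigma$, apply Theorem~\ref{thm-low} to a modulus that equals $\rho$ on $[0,\sigma)$ and is arbitrarily large on $[\sigma,\infty)$. This gives $E=\infty$.

{\bf(iii)} No choice of $\epsilon$ makes {\bf IPPA} optimal in order. Let $\cH=\mathbb C\simeq\R^2$, $\gamma=1$, $\rho(t)=\sqrt t$, $0<\delta<1$, and $s:=\delta^{1/3}/2$. For each $\epsilon>0$, we exhibit an operator with global modulus $\rho$ and $a\le1$ on which the accuracy of {\bf IPPA} is no better than $s$, whereas \eqref{new} gives $\delta+\sqrt\delta$.

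If $\epsilon\ge2s^2$, take $Ax=|x-1|(x-1)$. Without errors, {\bf IPPA} converges to $1-t$, where $t\in(0,1)$ solves $t^2=\epsilon(1-t)$. Since $s\le1/2$, this forces $t\ge s$.

If $\epsilon<2s^2$, take $Ax=\mathrm isx+N_{s\ball}(x)$. Every $u\in Ax$ satisfies $|u|\ge s|x|\ge|x|^2$, and $S=\{0\}$. For $|x|=s$, we have $J_{A+\epsilon I}x=x/(1+\epsilon+\mathrm is)$, whose norm is at least $s-s(\epsilon+s^2/2)\ge s-\delta$. Thus, if $|x_0|=s$, admissible radial errors keep $|x_k|=s$ for all $k$.
\end{remark}

\section{Restarts and Composite Inclusions}\label{s5}

When $\delta$ and $\rho$ are known, the search can be run with a fixed $n$ on resolvents with large stepsizes. These are obtained from the anchored proximal iteration
\begin{equation}\label{anch}
p_0:=z,\qquad p_{j+1}:=J_{\gamma A}\big(\lambda^{-1}z+(1-\lambda^{-1})p_j\big)+y_{j+1},\qquad\|y_{j+1}\|\le\delta ,
\end{equation}
where $\lambda\ge1$. The following lemma is the contraction argument of \cite{LMT} with an arbitrary anchor. Restarting a regularized method at successive anchors is also a known device; see, e.g., \cite{AZ}.

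\begin{lemma}\label{lem-anch}
The iterates \eqref{anch} satisfy $\|p_j-J_{\lambda\gamma A}z\|\le\lambda\delta+e^{-j/\lambda}d(z,S)$.
\end{lemma}

\begin{proof}
Let $p:=J_{\lambda\gamma A}z$. Since $(z-p)/\lambda\in\gamma Ap$, we have $p=J_{\gamma A}(\lambda^{-1}z+(1-\lambda^{-1})p)$. Hence $\|p_{j+1}-p\|\le(1-\lambda^{-1})\|p_j-p\|+\delta$. Moreover, $\|z-p\|\le d(z,S)$ because $I-J_{\lambda\gamma A}$ is nonexpansive and vanishes on $S$. Iterating gives the claim.
\end{proof}

\begin{theorem}\label{thm-cost}
Let $A^{-1}$ be R-continuous at $0$ with modulus $\rho$ and radius $\sigma$. Let $0<\eta\le1/8$ and $0<(1+\eta)\delta<\gamma\sigma$. Given $\delta$, $\rho$, and a positive number $R_0\ge d(x_0,S)$, one can compute a point $\bar x$ with
\[
d(\bar x,S)\le(1+8\eta)\Big(\delta+\rho\big((1+\eta)\delta/\gamma\big)\Big)
\]
using at most $C(\eta)(1+R_0/\delta)$ calls, where $C(\eta)$ depends only on $\eta$. If $\sigma=\infty$ and $\rho(t)=Lt^\theta$ with $0<\theta\le1$, then $O(\delta^{\theta-1}+\log(1/\delta))$ calls suffice as $\delta\to0$, with a constant depending only on $\eta,L,\theta,\gamma,R_0$.
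\end{theorem}

\begin{proof}
Put $\psi(\tau):=\tau+\rho((1+\eta)\tau/\gamma)$ and $n:=\lceil4/\eta^2\rceil$. We first describe one stage. Suppose that $d(x,S)\le R$ and $\delta\le\tau<\gamma\sigma/(1+\eta)$, and let $\lambda:=\max\{1,\eta R/\tau\}$. Run $\Search(x,R,n)$ for the resolvent $J_{\lambda\gamma A}$, answering each of its calls by $\lceil\lambda\ln(n^2+n)\rceil$ steps of \eqref{anch}. This uses at most $C_1(\eta)(1+R/\tau)$ calls \eqref{call}, since $Q(n)$ depends only on $\eta$.

Every point $z$ queried by the search satisfies $d(z,S)\le(n+1)R$. By Lemma~\ref{lem-anch}, the answers therefore have errors at most $\lambda\tau+R/n$. Put
\[
t:=\lambda\tau+4R/n\le\lambda\tau+\eta^2R\le(1+\eta)\lambda\tau .
\]
Lemma~\ref{lem-search} and \eqref{hull}, both with the stepsize $\lambda\gamma$, show that the output $x^+$ satisfies
\begin{equation}\label{stage}
d(x^+,S)\le\frac{3R}n+t+\rho\Big(\frac t{\lambda\gamma}\Big)\le\psi(\tau)+2\eta R .
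\end{equation}
Here we used $\lambda\tau\le\tau+\eta R$ and $7/n\le\eta$.

Start with $(x,R)=(x_0,R_0)$ and take $\tau=\delta$. As long as $R\ge4\psi(\delta)$, estimate \eqref{stage} allows us to replace $(x,R)$ by $(x^+,R/2)$. Once $R<4\psi(\delta)$, one more stage gives a point within distance $(1+8\eta)\psi(\delta)$ of $S$. Each halving stage costs at most $2C_1(\eta)R/\delta$ calls, and summing a geometric series proves the first assertion.

In the H\"older case, choose in each halving stage the number $\tau\ge\delta$ with $\psi(\tau)=R/4$. Then \eqref{stage} still halves $R$, at the cost of $O(1+\tau^{\theta-1})$ calls. There are $O(\log(1/\delta))$ stages, and $\tau$ is at least halved from one to the next because $\psi$ is concave with $\psi(0)=0$. The last stage, with $\tau=\delta$, costs $O(1+\delta^{\theta-1})$ calls. Summation completes the proof.
\end{proof}

\begin{remark}
We have $\log\log Q(n)=O(n^4\log n)$, so $C(\eta)$ is very large. If $\rho$ is concave and a constant factor in the accuracy is acceptable, the search can be omitted. Suppose that $2\delta<\gamma\sigma$ and $d(z,S)\le R$, and take $\lambda:=\max\{1,R/(2\delta)\}$ and $j:=\lceil3\lambda\rceil$ in \eqref{anch}. Then $\|z-J_{\lambda\gamma A}z\|\le2\lambda\delta$, and Lemma~\ref{lem-anch} gives
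\[
d(p_j,S)\le R^+:=\delta+\rho(2\delta/\gamma)+\tfrac35R .
\]
Restarting from $(p_j,R^+)$ yields the asymptotic accuracy $\frac52(\delta+\rho(2\delta/\gamma))$, which for concave $\rho$ is at most five times the optimum. This scheme stores only two vectors.
\end{remark}

We finish with the composite inclusion $0\in Ax+Bx$. For the inexact Tseng algorithm, \cite{LMT} obtains an estimate of the same type as \eqref{old}. The terms depending on $\epsilon$ and $a$ can be removed here as well.

\begin{corollary}
Let $A$ be any maximally monotone operator, and let $B:\cH\to\cH$ be monotone and $L$-Lipschitz continuous with $\gamma L<1$. Suppose that $Z:=\zer(A+B)\ne\varnothing$ and that $(A+B)^{-1}$ is R-continuous at $0$ with modulus $\rho$ and radius $\sigma>\delta'/\gamma$, where $\delta':=\delta/(1-\gamma L)$. Then evaluations of $B$ and calls \eqref{call} suffice to generate a sequence with
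\[
\limsup_{k\to\infty}d(x_k,Z)\le\delta'+\rho_+(\delta'/\gamma).
\]
\end{corollary}

\begin{proof}
The operator $A+B$ is maximally monotone, and $J_{\gamma(A+B)}z$ is the fixed point of the $\gamma L$-contraction $p\mapsto J_{\gamma A}(z-\gamma Bp)$. Hence $k$ inexact iterations of this mapping, started at $z$, approximate $J_{\gamma(A+B)}z$ within $\delta'+(\gamma L)^kd(z,Z)$. Run {\bf ISSA} for $A+B$ and answer the calls of its $k$th search in this way. For $k\ge d(x_0,Z)$, the queried points satisfy $d(z,Z)\le k^3+k$, so the errors are at most $\delta'+o(1)$. The conclusion follows from Remark~\ref{rm1}(ii).
\end{proof}

\section{Concluding Remarks and Future Research}\label{s6}

Under R-continuity, persistent resolvent errors of size $\delta$ limit the dimension-free accuracy to exactly $\delta+\rho(\delta/\gamma)$ whenever $\delta<\gamma\sigma$ and $\rho$ is continuous at $\delta/\gamma$. This value does not depend on the norm of the solution, it is the same for subdifferentials as for general maximally monotone operators, and it can be reached without knowing $\delta$ or $\rho$.

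Three questions remain open. The first is whether the constant $C(\eta)$ in Theorem~\ref{thm-cost} can be made polynomial in $1/\eta$. The second is to find the best accuracy in each fixed dimension, since the lower bound of Theorem~\ref{thm-low} becomes exact only as the dimension grows. The third is to find the exact value for composite inclusions, where we do not know whether the factor $1/(1-\gamma L)$ is necessary.

\end{document}
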